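# On the Exhaustiveness of Bregman Losses on a Fixed Probability Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $(\Omega,\mathcal F,P)$ be a probability space and $\mathcal G\subset\mathcal F$ a sub-$\sigma$-algebra. Every Bregman loss function (BLF) has $E[X|\mathcal G]$ as an optimal predictor of $X$. Banerjee, Guo and Wang proved the converse for sufficiently differentiable losses, and later work removed the differentiability. These results allow the probabilities to vary. We keep $(\Omega,\mathcal F,P,\mathcal G)$ fixed and determine exactly when the converse holds.

For Borel losses on $\mathbb R^d$ with $d\ge2$, it holds if and only if three disjoint events can simultaneously have positive conditional probability. For $d=1$ it holds in exactly one further case, when the conditional odds of events are not all integer powers of one number. For losses with two continuous derivatives in the outcome, it holds unless all conditional probabilities lie in $\{0,\frac12,1\}$. On a proper open convex subset of $\mathbb R^d$, arbitrarily small positive conditional probabilities are needed in addition.

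## 1 Introduction

A prediction problem consists of a probability space $(\Omega,\mathcal F,P)$, a sub-$\sigma$-algebra $\mathcal G$ describing what is observed, and a loss $F$. A random vector $X$ is predicted by a $\mathcal G$-measurable $Y$ at cost $E[F(X,Y)]$. Banerjee, Guo and Wang [3] showed that $E[X|\mathcal G]$ minimizes this cost whenever $F$ is a Bregman loss function (BLF). They also showed that BLFs are *exhaustive*, meaning that no other loss has this property for all $X$. For this they required one continuous $x$-derivative of $F$ when $d=1$ and two when $d\ge2$, and they asked whether less regularity would suffice.

Their proof tests $F$ on two-point laws with every possible bias. A given prediction problem need not contain these laws. If $\Omega$ has three equally likely points, the values of $X$ can be moved but their probabilities cannot. This leads to our question: *for which $(\Omega,\mathcal F,P,\mathcal G)$ does optimality of the conditional expectation force the loss to be a BLF?*

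Two lines of earlier work are relevant. The first is the theory of elicitation, which characterizes the losses minimized by the mean [16, 14, 9, 1]. The strongest result we know is that of Frongillo and Kash [8], who need no differentiability and obtain the Bregman form, with subgradients, on the relative interior of the set of means. They work with a convex class of distributions, as does the recent geometric treatment [13]. Non-convex classes are allowed in [7], but the description there is by convex functions of the distribution and does not decide whether a loss is a BLF.

The second line is Gauss's principle, which asks when the sample mean is a maximum likelihood estimator. Differentiating the likelihood leads to exponential families [15, 5, 4]. For location families, Teicher [17] used only a continuity assumption, with sample sizes 2 and 3. Azzalini and Genton [2] used a differentiability assumption with a single size $n\ge3$, and gave counterexamples for $n=2$. A survey is given in [6].

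This paper answers the question for every $(\Omega,\mathcal F,P,\mathcal G)$, every dimension and every open convex domain, both for Borel losses and for the twice differentiable losses of [3] (Theorem 3). We first construct non-Bregman losses for four kinds of prediction problem. We then prove that there are no other exceptions. In particular, a single fixed triple of positive probabilities forces a Borel loss on $\mathbb R^d$ to be a BLF. With only the two-point laws used in [3], on the other hand, the second derivatives assumed there for $d\ge2$ cannot be replaced even by a Lipschitz gradient.

## 2 Bregman Loss Functions and Prediction Models

Throughout, $U\subset\mathbb R^d$ is nonempty, open and convex, and $B_r$ is the open Euclidean ball of radius $r$ about $0$. A *loss* on $U$ is a Borel function $F:U\times U\to[0,\infty)$ with $F(x,x)=0$. This is the normalization of [3]. A loss is *smooth* if it and its $x$-derivatives of orders one and two are jointly continuous. This is the hypothesis of [3, Theorem 4], where continuity of the first derivatives follows from Taylor's formula.

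**Definition 1 (Bregman Loss Functions)** *A loss $F$ is a BLF if there are a convex function $\phi:U\to\mathbb R$ and subgradients $g(y)\in\partial\phi(y)$ such that*
$$F(x,y)=D_\phi(x,y)\doteq\phi(x)-\phi(y)-\langle g(y),x-y\rangle .$$

Call $\mathcal M=(\Omega,\mathcal F,P,\mathcal G)$ a *model*. A loss $F$ is *consistent* on $\mathcal M$ if
$$E\big[F(X,E[X|\mathcal G])\big]\le E[F(X,Y)]\tag{1}$$
for all integrable $U$-valued $X$ and all $\mathcal G$-measurable $U$-valued $Y$. It is *strictly consistent* if, in addition, equality at a finite value implies $Y=E[X|\mathcal G]$ a.s.

**Definition 2 (Types of Models)** *A model is*

- ***binary*** *if $\min_iP(A_i|\mathcal G)=0$ a.s. for every partition of $\Omega$ into three events $A_1,A_2,A_3$;*
- ***lattice*** *if there is $\lambda>1$ such that, for every event $A$, a.s. $P(A|\mathcal G)\in\{0,1\}\cup\{\lambda^k/(1+\lambda^k):k\in\mathbb Z\}$;*
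- ***fair*** *if $P(A|\mathcal G)\in\{0,\frac12,1\}$ a.s. for every event $A$;*
- ***coarse*** *if there is $\theta\in(0,1)$ such that $P(A|\mathcal G)\notin(0,\theta)$ a.s. for every event $A$.*

A fair model has the other three properties as well. Table 1 shows what Theorem 3 gives in some simple cases.

Table 1: Is every consistent loss on $\mathbb R^d$ a BLF? In the coin models, $\mathcal G$ reveals which coin is tossed.

| Model | Borel, $d=1$ | Borel, $d\ge2$ | Smooth |
|---|---|---|---|
| One fair coin | no | no | no |
| One coin of bias $p\notin\{0,\frac12,1\}$ | no | no | yes |
| A coin of bias $\frac13$ or $\frac15$ | no | no | yes |
| A coin of bias $\frac13$ or $\frac14$ | yes | no | yes |
| A coin of uniformly distributed bias | yes | no | yes |
| Three outcomes of positive probability, $\mathcal G$ trivial | yes | yes | yes |

We will recognize BLFs by the following standard criterion.

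**Lemma 1** *A loss $F$ is a BLF if and only if $F(\cdot,y)-F(\cdot,y')$ is affine for all $y,y'\in U$.*

*Proof:* Necessity is clear. For sufficiency, fix $y_0$ and put $\phi=F(\cdot,y_0)$. The function $F(\cdot,y)-\phi$ is affine and equals $-\phi(y)$ at $y$, so the formula of Definition 1 holds for some vector $g(y)$. Since $F\ge0$, the function $\phi$ has a supporting affine function with slope $g(y)$ at each $y$. Hence $\phi$ is convex. ■

## 3 The optimal predictor on a fixed model

This section exhibits consistent losses. Given an integrable $U$-valued $X$, let $\kappa$ be its regular conditional distribution given $\mathcal G$, and let $m=E[X|\mathcal G]$ be the mean of $\kappa$. Then $m\in U$ a.s., and
$$E[F(X,Y)]=E\int F(x,Y)\,\kappa(dx)\tag{2}$$
for $\mathcal G$-measurable $Y$. We begin with [3, Theorem 1], in the form with subgradients.

**Theorem 1 (Optimality for BLFs)** *A BLF $D_\phi$ is consistent on every model. It is strictly consistent if and only if $\phi$ is strictly convex.*

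*Proof:* The function $D_\phi(\cdot,y)-D_\phi(\cdot,m)$ is affine, with value $D_\phi(m,y)$ at $m$. So (2) gives, in $[0,\infty]$,
$$E[D_\phi(X,Y)]=E[D_\phi(X,m)]+E[D_\phi(m,Y)].\tag{3}$$
This proves consistency. Together with the case of constant $X$ and $Y$, it shows that strict consistency is equivalent to $D_\phi(x,y)>0$ for all $x\neq y$. If $D_\phi(x,y)=0$, then $\phi$ is affine on $[x,y]$. Conversely, if $\phi$ is affine on a segment $[x,x']$ with midpoint $y$, then $D_\phi(x,y)+D_\phi(x',y)=0$. ■

**Theorem 2 (Optimality for Other Losses)** *In each of the following cases there is a strictly consistent loss on $U$ that is not a BLF:*

*(a) $\mathcal M$ is binary and $d\ge2$;*

*(b) $\mathcal M$ is binary and lattice, and $d=1$;*

*(c) $\mathcal M$ is fair;*

*(d) $\mathcal M$ is coarse and $U\ne\mathbb R^d$.*

*The loss can be chosen with a Lipschitz gradient in (a), (b) and (d), and of class $C^\infty$ in (c) and (d).*

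*Proof:* By (2), strict consistency follows if, almost surely, $m$ is the unique minimizer of $y\mapsto\int F(x,y)\kappa(dx)$. Let $\mathcal B$ be the countable family of open balls with rational centers and radii. Almost surely, $\kappa(B)=P(X\in B|\mathcal G)$ for all $B\in\mathcal B$.

**Cases (a)–(c).** The model is binary, so a.s. no three disjoint balls of $\mathcal B$ all have positive $\kappa$-mass. Thus $\kappa$ is either a point mass or has masses $p$ and $q=1-p$ at two points $a,b$. Separating $a$ from $b$ by a ball of $\mathcal B$ shows that a.s. $p/q\in\lambda^{\mathbb Z}$ in case (b), and $p=q$ in case (c).

Take $F(x,y)=\rho(x-y)$, where in the three cases respectively
$$\rho(h)=\Big(\sum_jh_j^4\Big)^{1/2},\qquad \rho(h)=\int_0^ht\Big(1+\frac{\sin(\tau\log|t|)}{2+2\tau}\Big)dt,\qquad\rho(h)=\|h\|^4,$$
with $\tau=2\pi/\log\lambda$. Each $\rho$ is $C^1$ and strictly convex, with minimum $\rho(0)=0$. The first is the square of the $\ell^4$ norm. Its gradient is homogeneous of degree one and smooth away from $0$, hence Lipschitz. The second satisfies $\frac12\le\rho''\le\frac32$ away from $0$.

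The identity $\nabla\rho(\gamma h)=\gamma\nabla\rho(h)$ holds for all real $\gamma$ in (a), for $\gamma\in\pm\lambda^{\mathbb Z}$ in (b), and for $\gamma=\pm1$ in (c). Since $b-m=-(p/q)(a-m)$, we get
$$p\nabla\rho(a-m)+q\nabla\rho(b-m)=0 .$$
By strict convexity, $m$ is the unique minimizer. This is also true when $\kappa$ is a point mass.

If $F$ were a BLF on $U$, Lemma 1 would make $\rho(h+k)-\rho(h)$ affine in $h$ for small $h,k$. Then $\nabla\rho(h+k)=\nabla\rho(h)+\nabla\rho(k)$, so $\rho$ would be a quadratic form near $0$. The first $\rho$ violates the parallelogram law on small multiples of two coordinate vectors. For the second, $\rho'(h)/h$ is not constant near $0$. The third is homogeneous of degree four. So $F$ is not a BLF.

**Case (d).** Almost surely, every ball of $\mathcal B$ has $\kappa$-mass $0$ or at least $\theta$. Hence $\kappa$ consists of finitely many atoms, each of mass at least $\theta$. If $x$ is one of them, then $(m-\theta x)/(1-\theta)\in U$, because this point is the mean of the probability measure $(\kappa-\theta\delta_x)/(1-\theta)$. So $(x,m)$ lies outside the open set
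$$O=\{(x,y)\in U\times U:(y-\theta x)/(1-\theta)\notin\overline U\}.$$

This set misses the diagonal, and it is nonempty. Indeed, for $x\in U$ and $z\in\partial U$ we have $(z-\theta x)/(1-\theta)\notin\overline U$, since otherwise $z$ would be interior. Thus $(x,y)\in O$ for $y\in U$ close to $z$.

Choose a nonzero $C^\infty$ function $\beta\ge0$ with compact support in $O$, and put
$$F(x,y)=\|x-y\|^2+\beta(x,y).$$
Since $\int\beta(x,m)\kappa(dx)=0$, the mean is still the unique minimizer. If $\beta(\cdot,y)\not\equiv0$ and $\beta(\cdot,y')\equiv0$, then $F(\cdot,y)-F(\cdot,y')$ is not affine. So $F$ is not a BLF. ■

**Remark 1** These constructions have precedents. Case (a) uses the familiar behavior of squared distances on two-point laws. Logarithmically periodic functions, as in (b), are classical in characterization problems [10]. Case (c) is the failure at sample size two noted in [2]. The obstruction in (d) is akin to the minimal covering sample size of [6].

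## 4 Exhaustiveness property on a fixed model

Our main result is that the list in Theorem 2 is complete.

**Theorem 3 (Exhaustiveness)** *Let $\mathcal M$ be any model and $U\subset\mathbb R^d$ a nonempty open convex set. Consider the condition*
$$U=\mathbb R^d\quad\text{or}\quad\mathcal M\text{ is not coarse.}\tag{4}$$

*(i) For $d=1$, every consistent loss is a BLF if and only if (4) holds and $\mathcal M$ is not both binary and lattice.*

*(ii) For $d\ge2$, every consistent loss is a BLF if and only if (4) holds and $\mathcal M$ is not binary.*

*(iii) For every $d$, every consistent smooth loss is a BLF if and only if (4) holds and $\mathcal M$ is not fair.*

*The same equivalences hold with "strictly consistent" in place of "consistent".*

For a strictly consistent loss, the resulting $\phi$ is strictly convex by Theorem 1. If $F(\cdot,y)$ is differentiable for one $y$, then so is $\phi$, and $g=\nabla\phi$. Thus Theorems 3 and 4 of [3] follow by taking any three-point model.

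The proof needs five lemmas. The first reduces (1) to a finite inequality. For a probability vector $w=(w_1,\dots,w_n)$, call $F$ *$w$-consistent* if
$$\sum_iw_iF\Big(x_i,\sum_jw_jx_j\Big)\le\sum_iw_iF(x_i,y)\qquad\text{for all }x_1,\dots,x_n,y\in U.\tag{5}$$

**Lemma 2** *Let $F$ be consistent on $\mathcal M$, let the events $A_1,\dots,A_n$ partition $\Omega$, and let $\pi=(P(A_i|\mathcal G))_{i\le n}$. Then $F$ is $\pi(\omega)$-consistent for almost every $\omega$.*

*Proof:* We use the Jankov–von Neumann theorem in the following form: a Borel subset of a product of Polish spaces has a universally measurable projection, and a universally measurable section over that projection [11, Theorems 18.1 and 21.10].

Apply it to the set of $(w;x_1,\dots,x_n,y)$ that violate (5). We obtain the set $Z$ of vectors $w$ for which $F$ is not $w$-consistent, and violating points $x_i(w),y(w)$ for $w\in Z$. Let $\nu$ be the completed law of $\pi$, and suppose that $\nu(Z)>0$. Then there is a Borel set $Z_0\subset Z$ with $\nu(Z_0)>0$ on which the selected points are bounded Borel functions of $w$ and all the values of $F$ in (5) are bounded.

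On the event $C=\{\pi\in Z_0\}\in\mathcal G$, put $Y=y(\pi)$, and put $X=x_i(\pi)$ on $A_i\cap C$. Off $C$, let $X$ and $Y$ both equal a fixed point of $U$. On $C$ we have $m=E[X|\mathcal G]=\sum_i\pi_ix_i(\pi)$, so
$$E[F(X,m)]-E[F(X,Y)]=E\Big[1_C\sum_i\pi_i\big(F(x_i(\pi),m)-F(x_i(\pi),y(\pi))\big)\Big]>0 .$$
This contradicts (1). ■

Lemmas 3, 5 and 6 solve (5) on a ball. Subdividing the segment between two predictions is a standard device in elicitation (compare [16]). Here we cannot mix distributions, so the error terms must be controlled by moving the points $x_i$.

**Lemma 3 (Three Weights)** *Let $F$ be a $w$-consistent loss on $B_R$, where $w=(w_1,w_2,w_3)$ has positive entries. Then $F$ is a BLF on $B_r$, with $r=R\min_iw_i/6$.*

*Proof:* Put $f_i(u,y)=w_iF(u/w_i,y)$ for $u\in B_{6r}$. By hypothesis, $\sum_if_i(u_i,\cdot)$ is minimized at $u_1+u_2+u_3$. Fix $y,y'\in B_r$ and an integer $N\ge1$. Let $\delta=(y'-y)/N$ and $y_k=y+k\delta$, and define
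$$\Delta_i^k=f_i(\cdot,y_k)-f_i(\cdot,y_{k+1}),\qquad\Delta_i=\sum_{k=0}^{N-1}\Delta_i^k=f_i(\cdot,y)-f_i(\cdot,y').$$
We will show that $\Delta_1$ is affine on $B_r$.

**Step 1:** Let $t=y_k-u_1-u_2$. The triples $(u_1,u_2,t)$ and $(u_1,u_2,t+\delta)$ have sums $y_k$ and $y_{k+1}$. Hence, when all arguments lie in $B_{6r}$,
$$-\Delta_3^k(t+\delta)\le\Delta_1^k(u_1)+\Delta_2^k(u_2)\le-\Delta_3^k(t).\tag{6}$$
Taking $u_1=y_k-t$ and $u_2=0$ gives
$$e_k(t)\doteq\Delta_3^k(t+\delta)-\Delta_3^k(t)\ge0\qquad\text{whenever }t,\,t+\delta\in B_{5r}.\tag{7}$$

Now sum (6) over $k$. For $s\in B_{4r}$, the values of $\Delta_1(u_1)+\Delta_2(u_2)$ with $u_1+u_2=s$ lie in an interval of length
$$\mu(s)\doteq\sum_{k=0}^{N-1}e_k(y_k-s).$$
Let $u,h\in B_r$ and $v\in B_{2r}$. Compare the pair $(u+h,v)$ with $(u,v+h)$, and the pair $(h,v)$ with $(0,v+h)$. The terms in $\Delta_2$ cancel on subtraction, leaving
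$$|\Delta_1(u+h)-\Delta_1(u)-\Delta_1(h)+\Delta_1(0)|\le\mu(u+h+v)+\mu(h+v).\tag{8}$$

**Step 2:** The left side of (8) does not involve $v$, so we may average over $v=j\delta$, $0\le j<N$. For $s\in B_{2r}$, the points $y-s+l\delta$ with $|l|\le N$ lie in $B_{5r}$. By (7) and telescoping,
$$\begin{aligned}\sum_{j=0}^{N-1}\mu(s+j\delta)&=\sum_{k=0}^{N-1}\sum_{j=0}^{N-1}e_k\big(y-s+(k-j)\delta\big)\\&\le\sum_{k=0}^{N-1}\sum_{l=-N}^{N-1}e_k(y-s+l\delta)=\Delta_3(y'-s)-\Delta_3(2y-y'-s).\end{aligned}$$
This bound is independent of $N$. Using it with $s=u+h$ and $s=h$ shows that the left side of (8) is $O(1/N)$, hence zero.

**Step 3:** The function $L=\Delta_1-\Delta_1(0)$ therefore satisfies $L(u+h)=L(u)+L(h)$ for $u,h\in B_r$. The formula $u\mapsto\lim_n2^nL(2^{-n}u)$ extends $L|_{B_r}$ to an additive Borel function on $\mathbb R^d$, and such a function is linear [12, Chapter 9]. Thus $F(\cdot,y)-F(\cdot,y')$ is affine on $B_{r/w_1}\supset B_r$, and Lemma 1 applies. ■

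With two weights there is no third point to average over. On the line, monotonicity can take its place, and the next lemma supplies it without any continuity. For a rectangle $Q=[a,b]\times[c,e]$, write
$$G[Q]=G(b,e)-G(a,e)-G(b,c)+G(a,c).$$

**Lemma 4** *Let $G$ be a real Borel function on a product of two open intervals. If $G[Q]\ge0$ for all squares $Q$ in its domain, then $G[Q]\ge0$ for all rectangles $Q$ in its domain.*

*Proof:* The quantity $G[Q]$ is additive under tilings, so it is nonnegative when the sides of $Q$ are commensurable. Fix $c<e$ and put $f(x)=\arctan(G(x,e)-G(x,c))$. Then $f(x+t)\ge f(x)$ for all positive rational multiples $t$ of $e-c$. The continuous functions
$$f_n(x)=n\int_0^{1/n}f(x+z)\,dz$$
inherit this property where they are defined, so they are nondecreasing.

Call $x$ *regular for $(c,e)$* if $f_n(x)\to f(x)$. This is a Borel condition on $(x,c,e)$. For each $(c,e)$ it holds for almost every $x$, by Lebesgue's differentiation theorem. If $a<b$ are both regular for $(c,e)$, then $G[[a,b]\times[c,e]]\ge0$. The same statements hold with the coordinates exchanged.

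Translate any given point of the domain to the origin. We claim that $G[[0,u]\times[0,v]]\ge0$ for almost every $(u,v)$ in the domain with $u,v>0$. For $0<t<s<v$ and $s+t<u$, tile this rectangle by the two squares
$$[0,s]\times[0,s],\qquad[s,s+t]\times[s-t,s]$$
and the three rectangles
$$[s,s+t]\times[0,s-t],\qquad[s+t,u]\times[0,s],\qquad[0,u]\times[s,v].$$

Let $Z$ be the set of $(x,e)$ such that $x$ is not regular for $(0,e)$. Let $Z'$ be the corresponding set after exchanging the coordinates of $G$. Both are planar null sets. All five tiles contribute nonnegatively if
$$(s,s-t),\ (s+t,s-t),\ (s+t,s),\ (u,s)\notin Z,\qquad(s,u),\ (v,u)\notin Z'.$$
Each of these six pairs is the image of $(u,v,s,t)$ under a linear map onto $\mathbb R^2$. So the conditions hold for almost every $(u,v,s,t)$, and Fubini's theorem proves the claim.

Replacing $G(x,y)$ by $-G(-x,y)$ or $-G(x,-y)$ preserves the hypothesis, so the claim holds in each of the four quadrants at any point. Given $Q$, almost every interior point therefore divides it into four rectangles with nonnegative contributions. ■

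**Lemma 5 (Two Weights, $d=1$)** *Let $F$ be a loss on $(-R,R)$, and let $W$ be the set of $p\in(0,1)$ for which $F$ is $(p,1-p)$-consistent. Suppose that $\{p/(1-p):p\in W\}$ is not contained in $\lambda^{\mathbb Z}$ for any $\lambda>1$. Then $F$ is a BLF on $(-r,r)$, with $r=R/15$.*

*Proof:* Write $q=1-p$. The set $W$ is invariant under $p\mapsto q$.

**Step 1:** We show that $\Delta=F(\cdot,y)-F(\cdot,y')$ is nondecreasing on $I=(-5r,5r)$ whenever $y<y'$ lie in $I$.

Choose $p\in W$ with $p\le\frac12$, and let $\delta=y'-y$. Suppose that $a$ and $a+\delta/p$ lie in $I$. The point $b=(y-pa)/q$ lies in $(-R,R)$. With weights $(p,q)$, the pairs $(a,b)$ and $(a+\delta/p,b)$ have means $y$ and $y'$. Hence
$$p\Delta(a)+q\Delta(b)\le0\le p\Delta(a+\delta/p)+q\Delta(b),$$
so $\Delta(a)\le\Delta(a+\delta/p)$. This is the hypothesis of Lemma 4 for $G(s,y)=-F(s/p,y)$ on $pI\times I$. The conclusion of that lemma is the asserted monotonicity.

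**Step 2:** Let $\Gamma$ be the multiplicative group generated by the numbers $-p/q$, $p\in W$. By hypothesis the additive group $\{\log|\gamma|:\gamma\in\Gamma\}$ is not cyclic, so it is dense in $\mathbb R$. The squares of elements of $\Gamma$ are then dense in $(0,\infty)$. Since $\Gamma$ also has a negative element, it is dense in $\mathbb R$.

For $y<y+\delta$ in $(-r,r)$, consider the nondecreasing function
$$H(t)=F(y+t,y)-F(y+t,y+\delta),\qquad|t|<4r .$$
Let $\alpha=-p/q$ with $p\in W$. The pairs $(y+t,\,y+\alpha t)$ and $(y+t,\,y+\alpha t+\delta/q)$ have means $y$ and $y+\delta$. So, when all arguments lie in $(-4r,4r)$,
$$H(\alpha t)\le\alpha H(t)\le H(\alpha t+\delta/q).\tag{9}$$

We claim that for each $\gamma\in\Gamma\cap(-3,3)$ there are real constants $c_\pm$ and $\delta_0>0$, independent of $y$ and $\delta$, such that
$$H(\gamma r+c_-\delta)\le\gamma H(r)\le H(\gamma r+c_+\delta)\qquad(0<\delta<\delta_0).\tag{10}$$
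The generators are closed under inversion, so $\gamma$ is a product of generators. Arrange the factors by increasing modulus. Every partial product $\gamma'$ then satisfies $|\gamma'|\le\max(1,|\gamma|)<3$.

The claim is trivial for the empty product. If $H(t_-)\le\gamma'H(r)\le H(t_+)$, multiplying by the next factor $\alpha<0$ and using (9) gives
$$H(\alpha t_+)\le\alpha\gamma'H(r)\le H(\alpha t_-+\delta/q).$$
For small $\delta$, all arguments in this finite induction stay in $(-4r,4r)$. This proves (10).

**Step 3:** Fix $\epsilon\in(0,\frac12)$. Choose a finite subset of $\Gamma\cap(-3,3)$ that contains, for every $\sigma\in[-2,2]$, elements $\gamma_-\in[\sigma-2\epsilon,\sigma-\epsilon]$ and $\gamma_+\in[\sigma+\epsilon,\sigma+2\epsilon]$. For all sufficiently small $\delta$, uniformly in $y$ and $\sigma$, (10) and monotonicity give
$$\gamma_-H(r)\le H(\sigma r)\le\gamma_+H(r).$$
It follows that $H(r)\ge0$ and
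$$|H(t)-(t/r)H(r)|\le2\epsilon H(r)\qquad(|t|\le2r).\tag{11}$$

Now fix $y<y'$ in $(-r,r)$ and let $\Delta=F(\cdot,y)-F(\cdot,y')$. Divide $[y,y']$ by equally spaced points $y_k$, finely enough for (11) to apply to every step. Put $\Delta^k=F(\cdot,y_k)-F(\cdot,y_{k+1})$ and $a_k=\Delta^k(y_k+r)$. By Step 1, $a_k\le\Delta^k(2r)$. For $|x|<r$, summing (11) at $t=x-y_k$ gives
$$\Big|\Delta(x)-\sum_ka_k\frac{x-y_k}{r}\Big|\le2\epsilon\sum_ka_k\le2\epsilon\,\Delta(2r).$$
Thus $\Delta$ is a uniform limit of affine functions on $(-r,r)$. So it is affine there, and Lemma 1 applies. ■

For smooth losses one biased coin suffices. The proof uses the mollification along the diagonal from [3].

**Lemma 6 (Two Weights, Smooth Losses)** *Let $F$ be a smooth loss on $B_R$ that is $(p,1-p)$-consistent for one $p\in(0,\frac12)$. Then $F$ is a BLF on $B_r$, with $r=R/4$.*

*Proof:* Let $\eta_n$ be $C^\infty$ probability densities with compact support in $B_{r/n}$. For $x,y\in B_{3r}$, put
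$$F_n(x,y)=\int F(x-u,y-u)\eta_n(u)\,du=\int F(x-y+v,v)\eta_n(y-v)\,dv .$$
The first expression shows that $F_n$ is $(p,1-p)$-consistent and converges pointwise to $F$. The second shows that $F_n$ is $C^2$.

Fix $y\in B_r$. For $h\in B_{2r}$, let $\psi(h)$ be the gradient of $F_n$ in its second argument, evaluated at $(y+h,y)$. Put $\alpha=-p/(1-p)\in(-1,0)$. The first-order condition for the pair $(y+h,y+\alpha h)$ reads $\psi(\alpha h)=\alpha\psi(h)$. Hence $\psi(0)=0$ and
$$\psi(h)=\lim_{k\to\infty}\alpha^{-k}\psi(\alpha^kh)=\psi'(0)h .$$
So $\nabla_yF_n(x,y)$ is affine in $x\in B_r$. Integrating along $[y,y']$ shows that $F_n(\cdot,y)-F_n(\cdot,y')$ is affine on $B_r$ for $y,y'\in B_r$. Let $n\to\infty$ and apply Lemma 1. ■

*Proof:* (of Theorem 3) Theorem 2 shows that the conditions are necessary, even for strictly consistent losses. Suppose that they hold and that $F$ is consistent, and smooth in case (iii). We first show that $F$ is locally a BLF. We then join the local generators, and finally extend the identity away from the diagonal.

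**Step 1:** Lemma 2 supplies the hypothesis of one of the local lemmas.

- If $\mathcal M$ is not binary, then $F$ is $w$-consistent for a positive triple $w$, and Lemma 3 applies.
- If $d=1$ and $\mathcal M$ is not lattice, then for every $\lambda>1$ there is $p\in(0,1)$ with $p/(1-p)\notin\lambda^{\mathbb Z}$ such that $F$ is $(p,1-p)$-consistent. So Lemma 5 applies.
- If $F$ is smooth and $\mathcal M$ is not fair, then $F$ is $(p,1-p)$-consistent for some $p\in(0,\frac12)$, and Lemma 6 applies.

The hypotheses of these lemmas are preserved by restriction and translation. Hence there is $c>0$ such that, whenever $U$ contains a ball of radius $R$, the loss $F$ is a BLF on the concentric ball of radius $cR$. If $U=\mathbb R^d$, letting $R\to\infty$ and using Lemma 1 finishes the proof. By (4), we may assume from now on that $\mathcal M$ is not coarse.

**Step 2:** Cover $U$ by open balls $B\subset U$ on which $F$ is a BLF, with generators $\phi_B$. If $y\in B\cap B'$, then on $B\cap B'$ both $\phi_B$ and $\phi_{B'}$ differ from $F(\cdot,y)$ by affine functions. So $\phi_B-\phi_{B'}$ is the restriction of a unique affine function $\ell_{BB'}$ on $\mathbb R^d$.

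Whenever three balls have a common point, $\ell_{BB'}+\ell_{B'B''}=\ell_{BB''}$. Since $U$ is simply connected, this cocycle with constant coefficients is a coboundary: there are affine functions $\ell_B$ with $\ell_{BB'}=\ell_B-\ell_{B'}$. The functions $\phi_B-\ell_B$ therefore define a single function $\phi$ on $U$. It is locally convex, hence convex.

For each $y$, the function $F(\cdot,y)-\phi$ is affine near $y$. Call its gradient $-g(y)$. Since $F\ge0$, the vector $g(y)$ is a subgradient of $\phi$ at $y$ locally, and so globally. The corresponding $D_\phi\ge0$ agrees with $F$ on the open neighborhood $V=\bigcup_B(B\times B)$ of the diagonal.

**Step 3:** Fix $a,z\in U$, and put $J(y)=F(a,y)-D_\phi(a,y)$ on the segment $S=[a,z]$. We have $J(a)=0$, and we must show that $J(z)=0$.

By compactness there is $\eta>0$ such that $(b,y)\in V$ whenever $y\in S$ and $\|b-y\|<\eta$. Since $\mathcal M$ is not coarse, Lemma 2 shows that $F$ is $(p,q)$-consistent for arbitrarily small $p>0$, where $q=1-p$. Fix such a $p$ with $(p/q)\|z-a\|<\eta/2$.

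Let $y,y'\in S$ with $\|y-y'\|<\eta/2$, and put $b=y+(p/q)(y-a)$. Then $pa+qb=y$, and both $(b,y)$ and $(b,y')$ lie in $V$. Consistency gives
$$pF(a,y)+qD_\phi(b,y)\le pF(a,y')+qD_\phi(b,y').$$
As in (3),
$$pD_\phi(a,y')+qD_\phi(b,y')=pD_\phi(a,y)+qD_\phi(b,y)+D_\phi(y,y').$$
Hence $p\,(J(y)-J(y'))\le D_\phi(y,y')$. Exchanging $y$ and $y'$, we obtain
$$p\,|J(y')-J(y)|\le D_\phi(y,y')+D_\phi(y',y)=\langle g(y')-g(y),y'-y\rangle .$$
Divide $S$ into $N$ equal steps, with $N$ large, and add these inequalities. The right side telescopes, so
$$p\,|J(z)|\le\frac1N\langle g(z)-g(a),z-a\rangle .$$
Letting $N\to\infty$ gives $J(z)=0$. Thus $F=D_\phi$ on $U\times U$. ■

Equal weights give Gauss's principle for one sample size, with no continuity assumption and no location structure.

**Corollary 1** *Let $f(x|y)$, $x,y\in\mathbb R^d$, be a positive, jointly Borel family of densities in $x$. Suppose that for one $n\ge3$ the mean of every sample $x_1,\dots,x_n$ maximizes $\prod_if(x_i|y)$ over $y$. Then*
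$$f(x|y)=f(x|x)\,e^{-D_\phi(x,y)}$$
*for some BLF $D_\phi$. In particular, the densities belong to an exponential family with sufficient statistic $x$ and natural parameter $g(y)$.*

*Proof:* Constant samples show that $F(x,y)=\log f(x|x)-\log f(x|y)$ is a loss. It is consistent on the uniform $n$-point space with trivial $\mathcal G$, and this model is not binary. Apply Theorem 3. ■

**Remark 2** Measurability cannot be dropped from Theorem 3. If $L:\mathbb R\to\mathbb R$ is additive and discontinuous, then $(L(x)-L(y))^2$ satisfies (5) for $w=(\frac13,\frac13,\frac13)$. It is discontinuous in $x$, so it is not a BLF.

## 5 Conclusion

Whether optimality of the conditional expectation characterizes BLFs depends on the model only through the four properties of Definition 2. On $\mathbb R^d$, three outcomes with fixed probabilities suffice for all Borel losses. With two outcomes the answer depends on the dimension, on the arithmetic of the conditional odds, and on the regularity of the loss. On a half-line or an open simplex, the domains of the Itakura–Saito and Kullback–Leibler losses, no finite probability space suffices.

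The classification also locates the regularity threshold. By Theorem 2, the criterion for losses with a Lipschitz gradient is the same as for Borel losses, and the criterion for $C^\infty$ losses is the same as under the second-derivative hypothesis of [3].

We have considered only finite-valued losses on open domains. For the exceptional models we have exhibited consistent losses that are not BLFs, but we have not described all of them.
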